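# An explicit algorithm for monotone variational inequalities that may have no solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a fully explicit method for monotone variational inequalities in Hilbert spaces which does not require the problem to be solvable. We assume that the feasible set is given by a continuous convex inequality satisfying Slater's condition, that the operator is defined on this set, and that its sum with the normal cone is maximal monotone. Let $v$ be the shortest vector in the closure of the set of shifts of the operator that make the problem solvable. The method generates two sequences. The first always converges strongly to $v$. The second converges strongly to the nearest solution of the problem shifted by $v$ if there is one, and its norm tends to infinity otherwise. When the shifted problem is solvable, the error in $v$ after $N$ evaluations is $O(N^{-1/4})$, without any Lipschitz or growth assumption. In infinite dimension, no deterministic method has a better worst-case order.

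**Keywords:** Explicit methods, Inconsistent problems, Maximal monotone operators, Monotone variational inequalities, Oracle complexity, Strong convergence.

**Mathematical Subject Classification (2020):** 47H05, 47J20, 65K15, 90C33.

## 1 Introduction

Consider a real Hilbert space $\mathcal H$, a set $C=\{x\in\mathcal H: g(x)\le 0\}$ and a point-to-set operator $T$. The variational inequality VIP$(T,C)$ asks for $x^*\in C$ such that, for some $u^*\in T(x^*)$,
$$\langle u^*,x-x^*\rangle\ge0\qquad\forall x\in C.$$
If $N_C$ is the normal cone operator of $C$ and $A:=T+N_C$, the solution set is $S(T,C)=A^{-1}(0)$. Our standing assumptions are the following.

**(H1)** $g:\mathcal H\to\mathbb R$ is convex and continuous, and it is negative at some point.

**(H2)** $T(x)\neq\emptyset$ for all $x\in C$, and $A$ is maximal monotone.

Under (H1), condition (H2) holds for every maximal monotone $T$ whose domain contains $C$ (see [19]). In particular, it holds for every continuous and monotone $T:\mathcal H\to\mathcal H$.

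A method is called explicit when its steps are closed formulae in the values of $T$, $g$ and $\partial g$. Thus it uses neither resolvents nor projections onto $C$. Fukushima [11] gave such a method for strongly monotone operators.

Bello Cruz and Iusem [7] treated continuous monotone operators, assuming that a Slater point is known and that $T$ and $\partial g$ are bounded on bounded sets. Their main result, Theorem 2 of [7], is an alternative for the averages generated by their Algorithm A. These converge weakly to a solution if $S(T,C)\ne\emptyset$, and their norms tend to infinity if $S(T,C)=\emptyset$.

Later work has developed the first half of this alternative. Sums of point-to-set operators are covered in [6]. Strong convergence is obtained in [10], given an oracle that approximately maximizes the Minty gap. An $O(N^{-1/2})$ gap estimate for bounded operators and bounded feasible sets is proved in [22]. In all these results the problem has a solution. The present paper concerns the second half.

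### 1.1 Problems without solutions

The shifted problem VIP$(T-a,C)$ is solvable exactly when $a$ belongs to the range of $A$. The closure of this range is convex, so it has a unique element $v$ of least norm. We call $v$ the *least residual*, and the points of
$$Z:=A^{-1}(v)=S(T-v,C)$$
the *least-residual solutions*.

If $S(T,C)\neq\emptyset$, then $v=0$ and $Z=S(T,C)$. But $Z$ is also nonempty for many unsolvable problems. This is always so for an affine operator on a polyhedron of $\mathbb R^n$, because the range of $A$ is then a finite union of polyhedra. For a linear equation, $Z$ is the set of least-squares solutions.

The vector $v$ has a long history. Pazy [16] showed that the normalized iterates of a nonexpansive map converge to the negative of its minimal displacement vector, and Park and Ryu [15] found the optimal rate for approximating that vector. Generalized solutions defined by a minimal shift were studied in [4]. They are approximated weakly by the Douglas–Rachford method for certain minimization problems [5]. Moursi [13] studied the set $Z$ for the forward-backward method, and in the affine case recovered a point of it by correcting the iterates with an estimate of $v$.

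These results rely on evaluating a resolvent or some other nonexpansive map, and (H1)–(H2) provide no explicit map of this kind. We know of no earlier explicit method that converges to a point of $Z$ for general monotone operators.

### 1.2 The new method

Each iteration of our method, Algorithm B, consists of two loops of prescribed length. The first lets the iterates escape and measures their velocity, which gives an estimate $v^k$ of $v$. The second subtracts $v^k$ from $T$, adds a regularizing term that dominates the error in $v^k$, and returns an average $x^k$. Under (H1)–(H2) we prove the following.

- The sequence $\{v^k\}$ converges strongly to $v$ (Theorem 1).
- If $Z\ne\emptyset$, then $\{x^k\}$ converges strongly to the point of $Z$ nearest to the starting point. Otherwise $\|x^k\|\to\infty$ (Theorem 2).
- If $Z\neq\emptyset$ and the loop lengths grow geometrically, the error in $v$ after $N$ evaluations is $O(N^{-1/4})$. A gap function of $x^k$ obeys the same bound, up to a factor that may be chosen to grow arbitrarily slowly. The exponent improves to $1/2$ for solvable problems, for operators bounded on $C$, and for subdifferentials of continuous convex functions (Theorem 3 and Remark 2).
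- For deterministic methods in infinite dimension, the exponent $1/4$ is optimal for both errors (Theorem 4). In this sense unsolvable problems are strictly harder than solvable ones.

The method needs no Slater point as input, no continuity of $T$, and no boundedness of $T$ or $\partial g$ on bounded sets. A primal-dual version applies even to inconsistent constraints (Corollary 1). We also sharpen the theorem of [7] for Algorithm A itself, under its original hypotheses, by identifying the asymptotic velocity of its iterates (Theorem 5).

Several ingredients are classical. The loops use Polyak's rule of switching between operator steps and constraint steps [17]. Strong convergence of regularized explicit iterations for solvable problems goes back to [2, 8]. Choosing a regularization parameter larger than the data error is standard for ill-posed problems [1]. Our contribution is the treatment of the unsolvable case by explicit steps, together with its complexity.

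Section 2 collects auxiliary facts, Section 3 states the algorithm, and Section 4 proves its convergence. Section 5 deals with rates, and Section 6 returns to Algorithm A.

## 2 Preliminary results

We write $B(x,\rho)$ for the closed ball, $P_K$ for the projection onto a closed convex set $K$, and $J_\lambda:=(I+\lambda A)^{-1}$ for $\lambda>0$. A starting point $x^0\in\mathcal H$ is fixed. When $Z\ne\emptyset$ we put
$$x^*:=P_Z(x^0),\qquad R:=\|x^*-x^0\|.$$

**Proposition 1.** *Let $A$ be maximal monotone. Then:*

*i) the closure of the range of $A$ is convex, and each set $A^{-1}(a)$ is closed and convex;*

*ii) $J_\lambda$ is single-valued, nonexpansive and defined on all of $\mathcal H$;*

*iii) if $Z\neq\emptyset$, then $\|J_\lambda(x^0+\lambda v)-x^0\|\le R$, and $J_\lambda(x^0+\lambda v)\to x^*$ strongly as $\lambda\to\infty$;*

*iv) $A$ is bounded on some neighborhood of each interior point of its domain.*

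*Proof.* See Chapters 20, 21 and 23 of [3], and [18] for (iv). Item (iii) is the convergence theorem for the regularization curve, applied to $A-v$. □

By (H1) and Proposition 1(iv), there exist $w\in\mathcal H$ and $r,M>0$ such that
$$B(w,r)\subseteq C,\qquad \|u\|\le M\quad\text{for all } y\in B(w,r),\ u\in T(y).\tag{1}$$
In particular $\|v\|\le M$. These quantities are used only in the analysis.

The properties in the next lemma are known in the setting of nonexpansive maps (cf. [13, 16]). We include the short proofs.

**Lemma 1.** *i) If $a\in A(y)$, then $\langle a-v,v\rangle\ge0$ and $\|a-v\|^2\le\|a\|^2-\|v\|^2$.*

*ii) $Z-tv\subseteq Z$ and $C-tv\subseteq C$ for all $t\ge0$.*

*iii) $a_\lambda:=(x^0-J_\lambda(x^0))/\lambda$ belongs to $A(J_\lambda(x^0))$ and converges strongly to $v$ as $\lambda\to\infty$.*

*Proof.* i) The first inequality holds because $v$ is the projection of $0$ onto the closure of the range of $A$. The second follows by expanding $\|(a-v)+v\|^2$.

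ii) Let $x\in Z$. For every $a\in A(y)$, monotonicity and (i) give $\langle a-v,y-x+tv\rangle\ge0$. By maximality, $v\in A(x-tv)$.

Now let $x\in C$, $y=P_C(x-tv)$ and $n=x-tv-y\in N_C(y)$. Applying (i) to $u+sn$, with $u\in T(y)$ and $s\to\infty$, we get $\langle n,v\rangle\ge0$. Hence $\|n\|^2=\langle n,x-y\rangle-t\langle n,v\rangle\le0$, so that $x-tv=y\in C$.

iii) The inclusion is the definition of $J_\lambda$. If $a\in A(y)$, then $y=J_\lambda(y+\lambda a)$, and nonexpansiveness gives $\|a_\lambda\|\le\|a\|+2\|x^0-y\|/\lambda$. Thus $\limsup_{\lambda\to\infty}\|a_\lambda\|\le\|v\|$, and the claim follows from (i). □

**Lemma 2.** *If nonnegative numbers satisfy $\rho_{i+1}^2\le\rho_i^2+2b_i\rho_i+\gamma_i$ for all $i$, then*
$$\rho_n\le\Big(\rho_0^2+\sum_{i<n}\gamma_i\Big)^{1/2}+\sum_{i<n}b_i .$$

*Proof.* Write the right-hand side as $\Gamma_n+B_n$, where $\Gamma_n$ is the square root. If the bound holds for $n$, then
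$$\rho_{n+1}^2\le(\rho_n+b_n)^2+\gamma_n\le(\Gamma_n+B_{n+1})^2+\gamma_n\le(\Gamma_{n+1}+B_{n+1})^2.\qquad□$$

The following lemma takes the place of Pazy's theorem when no nonexpansive map is being iterated.

**Lemma 3.** *Let $\sigma_k\to\infty$. Let $\{z^k\},\{p^k\}\subset\mathcal H$ and $\gamma>0$ be such that $\limsup_k\|z^k-x^0\|/\sigma_k\le\|v\|$ and, for all large $k$, $\|p^k-x^0\|\le\gamma\sigma_k$ and*
$$\|z^k-y\|^2+2\sigma_k\langle a,p^k-y\rangle\le\|x^0-y\|^2+\gamma(1+\|a\|)(1+\|y-x^0\|)\tag{2}$$
*for all $y\in C$ and $a\in A(y)$. Then $(x^0-z^k)/\sigma_k\to v$ strongly.*

*Proof.* Put $d^k=(x^0-z^k)/\sigma_k$ and fix $t>0$. With $\lambda=t\sigma_k$, take $a=a_\lambda$ and $y=J_\lambda(x^0)=x^0-t\sigma_ka$ in (2). We have
$$\|z^k-y\|^2-\|x^0-y\|^2\ge-2t\sigma_k^2\langle a,d^k\rangle,\qquad \langle a,p^k-y\rangle\ge t\sigma_k\|a\|^2-\gamma\sigma_k\|a\|.$$
Dividing (2) by $2t\sigma_k^2$ gives
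$$\|a\|^2-\langle a,d^k\rangle\le\frac{\gamma\|a\|}{t}+\frac{\gamma(1+\|a\|)(1+t\sigma_k\|a\|)}{2t\sigma_k^2}.$$
As $k\to\infty$, $a\to v$ by Lemma 1(iii), and $\{d^k\}$ stays bounded. Therefore $\liminf_k\langle v,d^k\rangle\ge\|v\|^2-\gamma\|v\|/t$. Since $t$ is arbitrary, $\liminf_k\langle v,d^k\rangle\ge\|v\|^2$. Together with $\limsup_k\|d^k\|\le\|v\|$, this yields $\|d^k-v\|^2\to0$. □

**Lemma 4.** *Let $g(y)>0$ and $\xi\in\partial g(y)$. Then $\xi\neq0$, and $\langle\xi/\|\xi\|,y-x\rangle\ge\rho$ whenever $\rho\ge0$ and $B(x,\rho)\subseteq C$.*

*Proof.* For all $x'\in C$ we have $\langle\xi,y-x'\rangle\ge g(y)-g(x')>0$. Hence $\xi\ne0$, and we may take $x'=x+\rho\xi/\|\xi\|$. □

We measure the accuracy of a point $x\in C$ by a local Minty gap of the shifted problem:
$$\operatorname{Gap}(x):=\sup\{\langle u-v,x-y\rangle:\ y\in C\cap B(x,1),\ u\in T(y)\}.$$

**Lemma 5.** *For $x\in C$ we have $\operatorname{Gap}(x)\ge0$, with equality if and only if $x\in Z$.*

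*Proof.* The choice $y=x$ gives the inequality, and monotonicity of $A$ gives equality on $Z$.

Suppose that $\operatorname{Gap}(x)=0$, and let $a\in A(y)$. Take $t\in(0,1)$ with $t\|y-x\|\le1$, and $u\in T(x+t(y-x))$. Then $\langle a-v,y-x\rangle\ge\langle u-v,y-x\rangle\ge0$. By maximality, $v\in A(x)$. □

## 3 An explicit algorithm with a shift

Fix $\theta>0$. Choose positive integers $N_k$ and real numbers $\omega_k$ such that
$$1\le\omega_k\le N_k^{1/4},\qquad\omega_k\to\infty,\qquad\omega_kN_k^{-1/4}\to0.\tag{3}$$
One possible choice is $N_k=16^k$ and $\omega_k=k$.

The following procedure applies to any monotone operator $F$ with nonempty values on $C$.

**Loop$(F,N)$.** Set $\beta:=\theta/\sqrt N$ and $y^0:=x^0$. For $i=0,\dots,N-1$, proceed as follows.

- If $g(y^i)\le0$, take any $f^i\in F(y^i)$ and set
$$\alpha_i:=\frac{\beta}{\max\{1,\|f^i\|\}},\qquad y^{i+1}:=y^i-\alpha_if^i.\tag{4}$$
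- If $g(y^i)>0$, take any $\xi^i\in\partial g(y^i)$ and set
$$\alpha_i:=0,\qquad y^{i+1}:=y^i-\beta\,\xi^i/\|\xi^i\|.\tag{5}$$

Return the *endpoint* $z:=y^N$, the *weight* $\sigma:=\sum_i\alpha_i$ and the *average* $p:=\sigma^{-1}\sum_i\alpha_iy^i$. If $\sigma=0$, set $p:=x^0$.

**Algorithm B**

**Initialization step:** Choose $x^0\in\mathcal H$.

**Iterative step** ($k\ge1$)**:** Run Loop$(T,N_k)$. With its endpoint $z^k$ and its weight $\sigma_k$, define
$$v^k:=\frac{x^0-z^k}{\max\{1,\sigma_k\}},\qquad\varepsilon_k:=\frac{\omega_k}{\max\{1,\sigma_k\}},\tag{6}$$
$$F_k(y):=T(y)-v^k+\varepsilon_k(y-x^0).\tag{7}$$
Then run Loop$(F_k,N_k)$. Let $\tau_k$ be its weight and $x^k$ its average.

The algorithm is well defined by Lemma 4. Each inner step uses one value of $g$, together with either one element of $T$ or one subgradient of $g$. We count this as one evaluation. Iteration $k$ takes $2N_k$ evaluations, and with $N_k=16^k$ the first $k$ iterations take fewer than $3N_k$ in total.

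Only a fixed number of vectors needs to be stored, and $T$ is evaluated only on $C$. Moreover, $x^k\in C$ whenever $\tau_k>0$.

## 4 Convergence analysis of Algorithm B

The first three propositions concern a single run of Loop$(F,N)$. We write $s_i:=\sum_{j<i}\alpha_j$. Note that $N\beta^2=\theta^2$ and $\sigma\le\theta\sqrt N$.

**Proposition 2.** *Suppose that $F-\varepsilon I$ is monotone on $C$ for some $\varepsilon\ge0$. Let $y\in C$ and $a\in F(y)+N_C(y)$. Then:*

*i) $\|z-y\|^2+2\sigma\langle a,p-y\rangle+2\varepsilon\sigma\|p-y\|^2\le\|x^0-y\|^2+\theta^2$;*

*ii) the points $y^0,\dots,y^N$ and $p$ lie within distance $\|x^0-y\|+\theta+\sigma\|a\|$ of $y$.*

*Proof.* If $y^i\in C$, then $f^i\in F(y^i)+N_C(y^i)$, so $\langle f^i-a,y^i-y\rangle\ge\varepsilon\|y^i-y\|^2$. Since $\alpha_i\|f^i\|\le\beta$, expanding the square gives
$$\|y^{i+1}-y\|^2\le\|y^i-y\|^2-2\alpha_i\langle a,y^i-y\rangle-2\varepsilon\alpha_i\|y^i-y\|^2+\beta^2.\tag{8}$$
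If $y^i\notin C$, then $\alpha_i=0$, and (8) follows from Lemma 4 with $\rho=0$.

Summing (8) and using convexity of $\|\cdot\|^2$ proves (i). For (ii), apply Lemma 2 to (8) with $b_i=\alpha_i\|a\|$ and $\gamma_i=\beta^2$, and recall that $p$ is a convex combination of the $y^i$. □

An unsolvable problem offers no fixed solution with which to compare the iterates. We compare them instead with a point that moves along a ray of $Z$, as is done for nonexpansive maps in [13, 15]. Here the comparison point advances only at feasible steps.

**Proposition 3.** *If $F=T$ and $Z\ne\emptyset$, then $\|y^i+s_iv-x^*\|\le R+\theta$ for $0\le i\le N$.*

*Proof.* The point $q^i:=x^*-s_iv$ belongs to $Z$ by Lemma 1(ii). If $y^i\in C$, then
$$y^{i+1}-q^{i+1}=y^i-q^i-\alpha_i(f^i-v).$$
Monotonicity of $A$ gives $\langle f^i-v,y^i-q^i\rangle\ge0$. Lemma 1(i) gives $\alpha_i\|f^i-v\|\le\alpha_i\|f^i\|\le\beta$. Hence
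$$\|y^{i+1}-q^{i+1}\|^2\le\|y^i-q^i\|^2+\beta^2.$$
If $y^i\notin C$, then $q^{i+1}=q^i\in C$, and the same inequality follows from Lemma 4. Summation gives $\|y^i-q^i\|^2\le R^2+\theta^2$. □

Next we show that the weight is large, although many steps may be infeasible and the values of $F$ may be very large. The last item uses an optional condition, which is needed only for the faster rate in Section 5.

**(B)** The bound $\|u\|\le M$ in (1) holds for all $u\in T(y)$ with $y\in B(w-tv,r)$ and $t\ge0$.

**Proposition 4.** *Suppose that the values of $F$ on $B(w,r)$ have norm at most $L$. In each item below, the conclusion holds for $N\ge\bar N$, where $c>0$ and $\bar N$ depend only on $\theta$, $r$, $L$, an upper bound for $\|x^0-w\|$ and, where it appears, $\rho$.*

*i) $\sigma\ge cN^{1/4}$.*

*ii) If $F+N_C$ has a zero in $B(x^0,\rho)$, then $\sigma\ge cN^{1/2}$.*

*iii) If $F=T$, $L=M$, $Z\neq\emptyset$, $R\le\rho$ and (B) holds, then $\sigma\ge cN^{1/2}$.*

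*Proof.* Let $b=0$ in cases (i) and (ii), and $b=v$ in case (iii). Put
$$w^i:=w-s_ib,\qquad D:=\max_i\|y^i-w^i\|.$$
In all cases $\|b\|\le L$, the ball $B(w^i,r)$ lies in $C$ by Lemma 1(ii), and the values of $F-b$ on this ball have norm at most $2L$.

Suppose that $y^i\in C$. Take $e$ with $\|e\|\le1$ and $\langle f^i-b,e\rangle=\|f^i-b\|$. Monotonicity of $F$ at the points $y^i$ and $w^i+re$ gives
$$\langle f^i-b,\,y^i-w^i-re\rangle\ge-2L(D+r).$$
Since $\|f^i-b\|\ge\max\{1,\|f^i\|\}-1-L$, it follows that
$$\alpha_i\langle f^i-b,y^i-w^i\rangle\ge r\beta-\alpha_i\Lambda,\qquad\Lambda:=r(1+L)+2L(D+r).$$
Also $y^{i+1}-w^{i+1}=y^i-w^i-\alpha_i(f^i-b)$ and $\alpha_i\|f^i-b\|\le\beta$, where Lemma 1(i) is used in case (iii). Thus
$$\|y^{i+1}-w^{i+1}\|^2\le\|y^i-w^i\|^2-2r\beta+2\alpha_i\Lambda+\beta^2 .$$
If $y^i\notin C$, this inequality holds by Lemma 4 applied to $B(w^i,r)$. Summing over $i$, we obtain
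$$2r\theta\sqrt N\le\|x^0-w\|^2+\theta^2+2\sigma\big[r(1+L)+2L(D+r)\big].\tag{9}$$

For (i), Proposition 2(ii) with $y=w$ and $a\in F(w)$ gives $D\le\|x^0-w\|+\theta+L\sigma$. The right-hand side of (9) is then at most a constant times $(1+\sigma)^2$, which proves the claim.

In the other two cases, $D\le2\rho+\theta+\|x^0-w\|$. This follows from Proposition 2(ii) with $a=0$ in case (ii), and from Proposition 3 in case (iii). The right-hand side of (9) is then at most a constant times $1+\sigma$. □

We can now analyze the first loop of Algorithm B.

**Theorem 1.** *Under (H1)–(H2), $\sigma_k\to\infty$, $\varepsilon_k\to0$, and $\{v^k\}$ converges strongly to $v$. If $Z\neq\emptyset$ and $\sigma_k\ge1$, then*
$$\|v^k-v\|\le\frac{2R+\theta}{\sigma_k}.\tag{10}$$

*Proof.* By Proposition 4(i), $\sigma_k\ge cN_k^{1/4}$ for large $k$. In view of (3), $\sigma_k\to\infty$ and $\varepsilon_k\to0$.

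Let $p^k$ be the average of Loop$(T,N_k)$. By Proposition 2(ii), the upper limits of $\|z^k-x^0\|/\sigma_k$ and $\|p^k-x^0\|/\sigma_k$ are at most $\|a\|$ for every $a$ in the range of $A$. Hence they are at most $\|v\|$. Proposition 2(i) gives (2) for any $\gamma\ge\theta^2$. Lemma 3 now shows that $v^k\to v$.

Finally, if $Z\ne\emptyset$ and $\sigma_k\ge1$, then
$$\sigma_k(v-v^k)=(z^k+\sigma_kv-x^*)+(x^*-x^0),$$
and (10) follows from Proposition 3. □

This leads to the main convergence theorem.

**Theorem 2.** *Assume (H1)–(H2), and let $\{x^k\}$ be generated by Algorithm B. Then $x^k\in C$ for all large $k$, and one of the following holds:*

*i) $Z\neq\emptyset$ and $\{x^k\}$ converges strongly to $P_Z(x^0)$;*

*ii) $Z=\emptyset$ and $\lim_{k\to\infty}\|x^k\|=\infty$.*

*In particular, VIP$(T,C)$ is solvable if and only if $v^k\to0$ and $\{x^k\}$ is bounded. In that case $\{x^k\}$ converges strongly to $P_{S(T,C)}(x^0)$.*

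*Proof.* By Theorem 1 and (1), the operators $F_k$ are bounded on $B(w,r)$ uniformly in $k$. Proposition 4(i) gives $\tau_k\to\infty$. We consider only indices so large that $\sigma_k\ge1$ and $\tau_k>0$. For these, $x^k\in C$.

Suppose that $Z\neq\emptyset$. With $\lambda_k:=1/\varepsilon_k=\sigma_k/\omega_k$, the zero of $F_k+N_C$ is
$$\bar x^k:=J_{\lambda_k}(x^0+\lambda_kv^k).$$
Nonexpansiveness and (10) give
$$\|\bar x^k-J_{\lambda_k}(x^0+\lambda_kv)\|\le\lambda_k\|v^k-v\|\le\frac{2R+\theta}{\omega_k}.\tag{11}$$
Since $\lambda_k\to\infty$ and $\omega_k\to\infty$, Proposition 1(iii) shows that $\bar x^k\to x^*$ and $\|\bar x^k-x^0\|\le3R+\theta$.

Proposition 4(ii) now yields $\tau_k\ge c\sqrt{N_k}\ge c\sigma_k/\theta$ for large $k$. Hence $\varepsilon_k\tau_k\ge c\,\omega_k/\theta\to\infty$. Proposition 2(i), with $y=\bar x^k$, $a=0$ and $\varepsilon=\varepsilon_k$, gives
$$\|x^k-\bar x^k\|^2\le\frac{(3R+\theta)^2+\theta^2}{2\varepsilon_k\tau_k}\longrightarrow0 .$$
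Thus $x^k\to x^*$.

Whether or not $Z$ is empty, Proposition 2(i) gives, for all $y\in C$ and $a\in A(y)$,
$$\langle a-v^k+\varepsilon_k(y-x^0),\,x^k-y\rangle\le\frac{\|x^0-y\|^2+\theta^2}{2\tau_k}.\tag{12}$$
If $\|x^k\|$ does not tend to infinity, some subsequence converges weakly to a point $\hat x$. The first factor in (12) converges strongly to $a-v$. Therefore $\langle a-v,\hat x-y\rangle\le0$ whenever $a\in A(y)$. By maximality $v\in A(\hat x)$, so $Z\neq\emptyset$.

The last assertion holds because $S(T,C)\ne\emptyset$ exactly when $v=0$ and $Z\neq\emptyset$. □

**Remark 1.** Removing the drift from the first loop is not a substitute for the second loop. Take $\mathcal H=C=\mathbb R$, $T(x)=1+\max\{x,0\}$ and $x^0=1$. Then $v=1$ and $Z=(-\infty,0]$, while
$$z^k+\sigma_kv\to1-\int_0^1\frac{x}{1+x}\,dx=\ln2\notin Z.$$

By passing to multipliers, we can also treat constraints that have no Slater point, or no feasible point at all. For convex quadratic programs and the augmented Lagrangian method, a result in this spirit appears in [9].

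Let $g_1,\dots,g_m:\mathcal H\to\mathbb R$ be convex and continuous. For $(a,b)\in\mathcal H\times\mathbb R^m$, let $K(a,b)$ be the set of pairs $(x,\mu)\in\mathcal H\times\mathbb R^m_+$ such that
$$a\in T(x)+\sum_j\mu_j\partial g_j(x),\qquad g_j(x)\le b_j,\qquad\mu_j(g_j(x)-b_j)=0\quad(1\le j\le m).$$
These are the Karush–Kuhn–Tucker pairs of the problem with operator $T-a$ and constraints $g_j\le b_j$.

**Corollary 1.** *Let $T$ be maximal monotone with domain $\mathcal H$. Apply Algorithm B in $\mathcal H\times\mathbb R^m$ to the constraint $\max_j(-\mu_j)\le0$ and the operator*
$$\mathcal T(x,\mu)=\Big(T(x)+\sum_j\mu_j\partial g_j(x)\Big)\times\{-(g_1(x),\dots,g_m(x))\}.$$
*Then $v^k\to(\bar a,-\bar b)$ strongly, where $(\bar a,\bar b)$ is the element of least norm in the closure of $\{(a,b):K(a,b)\ne\emptyset\}$. If $K(\bar a,\bar b)\neq\emptyset$, the iterates converge strongly to its point nearest to the starting point. Otherwise their norms tend to infinity.*

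*Proof.* Condition (H1) is clear. Let $\mathcal A$ be the sum of $\mathcal T$ and the normal cone of $\mathcal H\times\mathbb R^m_+$. Then $\mathcal A$ is the sum of $(x,\mu)\mapsto T(x)\times\{0\}$ and the saddle operator of the function equal to $\sum_j\mu_jg_j(x)$ for $\mu\ge0$ and to $-\infty$ otherwise.

The saddle operator of a closed proper convex-concave function is maximal monotone [20]. Adding a maximal monotone operator with full domain preserves maximality [19]. So (H2) holds.

Since $(a,-b)\in\mathcal A(x,\mu)$ if and only if $(x,\mu)\in K(a,b)$, the result follows from Theorems 1 and 2. □

## 5 Convergence rates and their optimality

**Theorem 3.** *Assume (H1)–(H2) and $Z\ne\emptyset$. There exist $\kappa$ and $\bar N$, depending only on $\theta$, $r$, $M$ and upper bounds for $R$ and $\|x^0-w\|$, such that $N_k\ge\bar N$ implies $x^k\in C$ and*
$$\|v^k-v\|\le\kappa N_k^{-1/4},\qquad\operatorname{Gap}(x^k)\le\kappa\,\omega_kN_k^{-1/4}.$$
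*If (B) holds, the same is true with $N_k^{-1/2}$ in place of $N_k^{-1/4}$.*

*Proof.* All constants and thresholds in this proof depend only on the listed quantities.

For large $N_k$, Proposition 4(i) gives $\sigma_k\ge cN_k^{1/4}\ge1$. Then $\varepsilon_k\le1/c$ by (3), and $\|v^k\|\le M+2R+\theta$ by (10). Thus $F_k$ is bounded on $B(w,r)$ by a constant.

By (11) and Proposition 1(iii), $\|\bar x^k-x^0\|\le\rho:=3R+\theta$. Proposition 4(ii) gives $\tau_k\ge c'\sqrt{N_k}\ge c'\sigma_k/\theta$, so $x^k\in C$. Proposition 2(ii) gives $\|x^k-x^0\|\le2\rho+\theta$.

Put $\rho':=2\rho+\theta+1$. For $y\in C\cap B(x^k,1)$ and $u\in T(y)$, we obtain from (12) and (10)
$$\langle u-v,x^k-y\rangle\le\frac{\rho'^2+\theta^2}{2\tau_k}+\frac{2R+\theta}{\sigma_k}+\frac{\omega_k\rho'}{\sigma_k}.$$
Hence $\operatorname{Gap}(x^k)$ is at most a constant times $\omega_k/\sigma_k$. It remains to insert, here and in (10), the lower bound for $\sigma_k$ from Proposition 4(i), or from Proposition 4(iii) under (B). □

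**Remark 2.** Condition (B) reduces to (1) when $v=0$, so it holds for every solvable problem. With a suitable $M$, it also holds when $T$ is bounded on $C$.

With suitable $r$ and $M$, it holds as well when $Z\neq\emptyset$ and $T=\partial f$ for a continuous convex $f:\mathcal H\to\mathbb R$. To see this, put $\varphi=f-\langle v,\cdot\rangle$. Choose $r$ so that $B(w,2r)\subseteq C$ and $\varphi\le\bar\varphi<\infty$ on this ball. For $y\in C$, $t\ge0$ and $u\in\partial f(y-tv)$, Lemma 1 gives
$$\varphi(y)\ge\varphi(y-tv)+t\langle u-v,v\rangle\ge\varphi(y-tv).$$
Since $x^*$ minimizes $\varphi$ on $C$, we have $\varphi(x^*)\le\varphi\le\bar\varphi$ on every ball $B(w-tv,2r)$. The subgradient inequality then gives $r\|u-v\|\le\bar\varphi-\varphi(x^*)$ for all subgradients $u$ of $f$ on $B(w-tv,r)$.

For the lower bounds we take $C=\mathcal H$ and $x^0=0$. A *deterministic method* chooses each evaluation point, and finally an output $(\hat x,\hat v)$, as an arbitrary function of the values of $T$ that it has received.

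The function $h$ used below is the smoothed form [12] of the resisting function of Nemirovski and Yudin [14], and part (ii) is a routine consequence of their technique. In part (i), the gradient of $h$ is multiplied by a factor that grows in the direction of escape, and this hides a component of $v$ of size $N^{-1/4}$.

**Theorem 4.** *Let $\mathcal H$ be infinite dimensional and $N\ge256$. Consider a deterministic method that makes fewer than $N$ evaluations.*

*i) There is a monotone and Lipschitz continuous $T:\mathcal H\to\mathcal H$, with $\|T\|\le3$ on $B(0,1)$ and $Z\cap B(0,5)\neq\emptyset$, for which*
$$\|\hat v-v\|\ge N^{-1/4},\qquad\operatorname{Gap}(\hat x)\ge\tfrac78N^{-1/4}.$$

*ii) There is a monotone and Lipschitz continuous $T:\mathcal H\to\mathcal H$, with $\|T\|\le1$ on $\mathcal H$ and $Z\cap B(0,1)\ne\emptyset$, for which $\|\hat v-v\|\ge\frac12N^{-1/2}$.*

*No bound on the Lipschitz constants is asserted.*

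*Proof.* Given orthonormal vectors $e_1,\dots,e_n$ and $\gamma>0$, define
$$h(y):=\max_{\pi\in\Sigma}\Big\{\sum_{i=1}^n\pi_i\big(\langle e_i,y\rangle-\gamma i\big)-\frac\gamma2\|\pi\|^2\Big\},$$
where $\Sigma$ is the unit simplex of $\mathbb R^n$. The maximizer is $\pi(y)=P_\Sigma(\zeta)$, with $\zeta_i=\langle e_i,y\rangle/\gamma-i$. The function $h$ is convex, its gradient $\nabla h(y)=\sum_i\pi_i(y)e_i$ is Lipschitz continuous with norm at most $1$, and
$$\max_i\langle e_i,y\rangle-\gamma(n+1)\le h(y)\le\langle\nabla h(y),y\rangle.\tag{13}$$

Suppose that $y$ is orthogonal to $e_t,\dots,e_n$. We have $\pi_i(y)=\max\{\zeta_i-\nu,0\}$ for some $\nu\in\mathbb R$, and $\pi_t(y)\le1$ forces $\nu\ge-t-1$. Hence $\pi_i(y)=0$ for $i>t$. Consequently,
$$h(y)\text{ and }\nabla h(y)\text{ can be computed from }e_1,\dots,e_t\text{ alone.}\tag{14}$$

i) Put $n=N$, $\delta=N^{-1/2}\le1/16$ and $\gamma=\delta/(N+1)$. Fix a unit vector $e_0$, to which all the $e_i$ will be orthogonal. Define
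$$s(y):=-\langle e_0,y\rangle,\qquad m(y):=\max\{s(y)+h(y),0\},\qquad q(y):=m(y)-s(y),$$
$$U_0(y):=(1+q(y))e_0+m(y)\nabla h(y),\qquad U(y):=U_0(y)+\frac\delta2\,\frac{y}{\sqrt{1+\|y\|^2}}.$$
Note that $q=\max\{h,-s\}$ and $mh=mq$.

*Step 1: monotonicity.* Let $\Delta$ denote the difference between the values at two points. Convexity of $h$ and $m\ge0$ give $\langle\Delta(m\nabla h),\Delta y\rangle\ge\Delta m\,\Delta h$. The definition of $m$ gives $\Delta m(\Delta s+\Delta h)\ge(\Delta m)^2$. Therefore
$$\langle\Delta U_0,\Delta y\rangle\ge-(\Delta m-\Delta s)\Delta s+\Delta m\,\Delta h\ge(\Delta m-\Delta s)^2\ge0.$$
The Hessian of $\sqrt{1+\|y\|^2}$ is at least $(1+\|y\|^2)^{-3/2}I$. So $U$ is strongly monotone and Lipschitz continuous on bounded sets. On each bounded set there is thus an $\eta>0$ with
$$\langle\Delta U,\Delta y\rangle\ge\eta\|\Delta U\|^2.\tag{15}$$

*Step 2: the answers.* Adding idle evaluations if necessary, assume that the method evaluates at $y_1,\dots,y_{N-1}$, and put $y_N:=\hat x$. When $y_t$ is produced, choose a unit vector $e_t$ orthogonal to $e_0,\dots,e_{t-1}$ and to $y_1,\dots,y_t$. For $t<N$, answer $U(y_t)$, which is possible by (14).

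At the end, choose a unit vector $e$ orthogonal to $\hat v$, to $e_0,\dots,e_N$ and to $y_1,\dots,y_N$. Put
$$\bar e:=\delta\sum_{i=1}^Ne_i,\qquad\bar v:=(1-4\delta)e_0+\sqrt\delta\,e,\qquad\bar x:=2e-4\bar e,$$
$$E:=B(0,1)\cup\{y_1,\dots,y_N,\,y_N+e\}.$$
Then $\|\bar e\|=1$, $\|\bar v\|\le1$, $\|\bar x\|<5$, and $\langle\nabla h,\bar e\rangle=\delta$ everywhere.

*Step 3: two inequalities on $E$.* Let $y\in E$. Then $\langle e,y\rangle\le1$. Also $\max_{1\le i\le N}\langle e_i,y\rangle\ge-\delta$. Indeed, on the ball this maximum is at least the mean $\delta\langle\bar e,y\rangle$, and at the other points one of its terms is zero. By (13), $q\ge h\ge-2\delta$ at $y$. Since
$$U_0(y)-\bar v=(q+4\delta)e_0+m\nabla h-\sqrt\delta\,e,$$
we get
$$\langle U_0(y)-\bar v,\bar v\rangle=(1-4\delta)(q+4\delta)-\delta\ge\delta/2.$$
Using (13) and $mh=mq$, we also get
$$\begin{aligned}\langle U_0(y)-\bar v,y-\bar x\rangle&=-(q+4\delta)s+m\langle\nabla h,y\rangle+4\delta m+\sqrt\delta\,(2-\langle e,y\rangle)\\&\ge q^2+4\delta q+\sqrt\delta\ \ge\ \sqrt\delta-4\delta^2\ \ge\ \tfrac72\delta.\end{aligned}$$
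Replacing $U_0$ by $U$ lowers these two quantities by at most $\delta/2$ and $5\delta/2$ respectively. Hence
$$\langle U(y)-\bar v,\ y-(\bar x-t\bar v)\rangle\ge\delta\qquad\forall y\in E,\ t\ge0.\tag{16}$$

*Step 4: extension.* By (16), $E$ does not meet the ray $\{\bar x-t\bar v:t\ge0\}$. Define $T=U$ on $E$ and $T=\bar v$ on the ray. Since $E$ and $U(E)$ are bounded, (15) and (16) show that $\langle\Delta T,\Delta y\rangle\ge\eta\|\Delta T\|^2$ on the union, for some $\eta>0$. Equivalently, $I-2\eta T$ is nonexpansive there.

By the Kirszbraun–Valentine theorem [21], a nonexpansive map from a subset of $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to all of $\mathcal H$. This extends $T$ to a monotone and Lipschitz continuous operator on $\mathcal H$. It agrees with every answer given, so the method, when run on $T$, returns $(\hat x,\hat v)$.

*Step 5: conclusion.* For every $y\in\mathcal H$ and $t\ge0$ we have $\langle T(y)-\bar v,y-\bar x+t\bar v\rangle\ge0$. Letting $t\to\infty$ gives $\langle T(y)-\bar v,\bar v\rangle\ge0$, so $\|T(y)\|\ge\|\bar v\|$. As $T(\bar x)=\bar v$, we conclude that $v=\bar v$ and $\bar x\in Z$.

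On $B(0,1)$ we have $-2\delta\le q\le1$ and $0\le m\le2$. Hence $\|T\|\le\sqrt8+\delta/2<3$ there. Finally,
$$\|\hat v-v\|\ge\langle v-\hat v,e\rangle=\sqrt\delta,\qquad\operatorname{Gap}(\hat x)\ge\langle U(\hat x+e)-v,-e\rangle\ge\sqrt\delta-\frac\delta2\ge\frac78\sqrt\delta,$$
and $\sqrt\delta=N^{-1/4}$.

ii) Put $n=2N$, $\gamma=n^{-3/2}$ and $T=\nabla h$. Choose $e_1,\dots,e_N$ as in Step 2, now answering $\nabla h(y_t)$. Complete the orthonormal family with $e_{N+1},\dots,e_{2N}$ orthogonal to $\hat v$ and to all the $y_t$.

The range of $T$ lies in the convex hull of the $e_i$, whose point of least norm is $n^{-1}\sum_ie_i$. The operator $T$ takes this value at $\gamma\sum_i i\,e_i\in B(0,1)$. Thus $v=n^{-1}\sum_ie_i$, and the last $N$ coordinates give $\|\hat v-v\|\ge\sqrt N/n$. □

The operators in Theorem 4(i) satisfy (1) with $w=0$, $r=1$ and $M=3$, and they have $R\le5$. On the class defined by these bounds, Algorithm B is therefore optimal up to a constant for approximating $v$, and up to a constant times $\omega_k$ for the gap. On the solvable members of the same class, its gap is $O(\omega_kN_k^{-1/2})$. By Theorem 4(ii), its rate for $v$ is also optimal under (B). We claim no rate for $\|x^k-x^*\|$.

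## 6 Asymptotic behavior of Algorithm A

In this section $z^k$, $\alpha_k$, $\sigma_k$ and $\theta$ refer to Algorithm A of [7], started at $z^0=x^0$. That algorithm uses stepsizes $\beta_k>0$ with $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$. From $z^k$, its inner loop produces a point $\tilde y^k$ such that
$$\operatorname{dist}(\tilde y^k,C)\le\theta\beta_k,\qquad\|\tilde y^k-y\|\le\|z^k-y\|\quad\forall y\in C\tag{17}$$
(see (37) and (46) in [7]). It then sets
$$z^{k+1}=P_{C_k}\big(\tilde y^k-\alpha_kT(\tilde y^k)\big),\qquad\alpha_k=\frac{\beta_k}{\max\{1,\|T(\tilde y^k)\|\}},$$
where $C_k\supseteq C$ is closed and convex. Its main sequence consists of the averages $p^k=\sigma_k^{-1}\sum_{j\le k}\alpha_j\tilde y^j$, with $\sigma_k=\sum_{j\le k}\alpha_j$.

**Theorem 5.** *Assume (H1). Let $T:\mathcal H\to\mathcal H$ be continuous and monotone, and let $T$ and $\partial g$ be bounded on bounded sets. If Algorithm A does not stop, then $\sigma_k\to\infty$ and, in norm,*
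$$\lim_{k\to\infty}\frac{\tilde y^k}{\sigma_k}=-v,\qquad\lim_{k\to\infty}\frac{p^k}{\sigma_k}=-\frac v2 .$$

*Proof.* Let $y\in C$ and $a=T(y)+n$ with $n\in N_C(y)$. By (17), $\langle n,\tilde y^k-y\rangle\le\theta\beta_k\|n\|$. Nonexpansiveness of $P_{C_k}$, monotonicity of $T$, (17) and $\alpha_k\le\beta_k$ give
$$\|z^{k+1}-y\|^2\le\|z^k-y\|^2-2\alpha_k\langle a,\tilde y^k-y\rangle+(1+2\theta\|n\|)\beta_k^2.\tag{18}$$
By Lemma 2 and (17), there is a constant $c_{y,a}$ such that
$$\|\tilde y^j-y\|\le\|z^j-y\|\le c_{y,a}+\sigma_k\|a\|\qquad(j\le k+1).\tag{19}$$
If $\{\sigma_k\}$ were bounded, then $\{\tilde y^k\}$ and $\{T(\tilde y^k)\}$ would be bounded. The ratios $\alpha_k/\beta_k$ would then stay away from zero, contradicting $\sum\beta_k=\infty$. So $\sigma_k\to\infty$.

By (1) and monotonicity,
$$r\|n\|\le\langle n,y-w\rangle\le\langle a-T(w),y-w\rangle\le(\|a\|+M)\|y-w\|.$$
Summing (18) therefore gives (2) for $z^{k+1}$, $p^k$ and $\sigma_k$, with $\gamma$ independent of $k$, $y$ and $a$. The other hypotheses of Lemma 3 follow from (19). Hence $z^{k+1}/\sigma_k\to-v$. Since
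$$\|z^{k+1}-\tilde y^k\|\le\beta_k+\operatorname{dist}(\tilde y^k,C_k)\le(1+\theta)\beta_k,$$
the first limit follows.

For the second limit, write
$$\frac{p^k}{\sigma_k}=\sum_{j\le k}\frac{\alpha_j\sigma_j}{\sigma_k^2}\,\frac{\tilde y^j}{\sigma_j}.$$
The weights $\alpha_j\sigma_j/\sigma_k^2$ are nonnegative and tend to $0$ for each fixed $j$. Their sum tends to $1/2$, because $2\sum_{j\le k}\alpha_j\sigma_j=\sigma_k^2+\sum_{j\le k}\alpha_j^2$. Hence $p^k/\sigma_k\to-v/2$. □
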